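# The Worst-Case Query Exponent of Linear Random Embeddings for Functions with Low Effective Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

RESOO optimizes a function of effective dimension $k$ inside $M$ random embeddings of dimension $d\ge k$. This paper determines the worst-case cost of confining a search in this way. Assume one-sided Hölder continuity at a maximizer of bounded norm, and a large ambient dimension. Gaussian random search then reaches relative accuracy $\varepsilon$ with $O(\sqrt k\,\varepsilon^{-k})$ evaluations. For methods confined to $M$ linear subspaces of dimension $d$, we find the optimal number of evaluations up to a factor $e^{O(k/\sqrt d+\ln k)}$, for fixed $\varepsilon$ and large $k$. If $d=k$ and $M=e^{o(k)}$, this number is $\varepsilon^{-2k}e^{-k(1-\varepsilon^2)/2+o(k)}$, so the power of $1/\varepsilon$ doubles. With polynomially many restarts, the loss against random search is polynomial if and only if $d=\Omega(k^2/\ln k)$. The lower bounds allow any inner optimizer and adaptively chosen subspaces. The upper bounds require that the box constraint be absent or inactive. For the clipped Gaussian embeddings used by RESOO, we prove that at least $ck^{-1/2}\varepsilon^{-k}e^{ck^2/d}$ evaluations are needed when $\varepsilon\le1/4$ and $d\ln(10M)\le ck^2$.

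## Introduction

**Problem.** Consider maximizing a deterministic black-box function $f$ over $\mathcal X=[-1,1]^D$. The simple regret $r_n$ is the gap between the maximum and the best of $n$ evaluated values. Suppose that $f$ depends only on the projection of its argument onto an unknown subspace of dimension $d_e$. We write $k=d_e$.

Qian and Yu (2016) proposed RESOO for this setting. It draws $M$ Gaussian matrices $A\in\mathbb R^{D\times d}$ and runs simultaneous optimistic optimization (Munos 2011) on each function $z\mapsto f(P_{\mathcal X}(Az))$, where $P_{\mathcal X}$ clips to the box. Their regret bounds contain a polynomial factor in $d$. Their experiments favor a small $d\ge k$ and a moderate $M$, and show an advantage over random search. We ask how far such guarantees can be improved, for given $d$ and $M$, by better matrices, a better search domain, or a better inner optimizer.

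**Related Work.** Wang et al. (2013) showed that, without constraints, a Gaussian embedding with $d\ge k$ contains a maximizer almost surely. Later work studied the search domain (Binois, Ginsbourger, and Roustant 2020), embeddings that avoid clipping (Nayebi, Munteanu, and Poloczek 2019; Letham et al. 2020), and the automatic choice of $d$ (Qian et al. 2026).

Two studies are closest to ours. Cartis and Otemissov (2022) proved that the squared norm of the shortest embedded maximizer has a scaled inverse $\chi^2_{d-k+1}$ law, which we use in one upper bound. Cartis, Massart, and Otemissov (2023) bounded the probability that a random subspace contains a near-optimal point, and compared it with uniform sampling. These results concern the existence and location of a good point. We bound the number of evaluations needed to find one. We know of no earlier matching bounds for this cost as a function of $k$, $d$ and $M$.

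Our tools have known sources. Hiding a peak on a plateau is classical (Nemirovsky and Yudin 1983). The analysis of random search is Shannon's random coding argument, and an embedding resembles a mismatched codebook (Dembo and Kontoyiannis 2002). The function $F$ below is, up to normalization, the Shannon transform of the Marchenko–Pastur law (Tulino and Verdú 2004). We estimate it by the integration-by-parts and Poincaré method (Pastur and Shcherbina 2011).

**Our Contributions.** Suppose that a maximizer has norm at most $R$. Let $N$ be the number of evaluations needed for regret $L(\varepsilon R)^\alpha$ within $M$ linear subspaces of dimension $d\ge k$, uniformly in $D$. In defining $N$ we permit evaluations outside the box. We prove three results.

1. For all $k,d,M$ and $\varepsilon\le1/4$, up to absolute constants,
$$N^{1/k}\asymp\frac1\varepsilon\sqrt{\frac{d}{\min\{d,\ d-k+1+k\varepsilon^2+\ln M\}}}.$$

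2. For fixed $\varepsilon$ and large $k$, we determine $\ln N$ to within $O(k/\sqrt d+\ln k)$, for every $d$ and $M$. When $d\gg k$, the main terms are
$$k\ln\frac1\varepsilon+\Big(\frac{k(1-\varepsilon^2)}{2\sqrt d}-\sqrt{\ln M}\Big)_+^2.$$

3. For $\varepsilon\le1/4$ and large $D$, clipped Gaussian embeddings also lose a factor $e^{\Omega(k^2/d)}/O(k)$ against random search, unless $d\ln(10M)=\Omega(k^2)$.

We first analyze random search, then reduce embedding methods to a random matrix problem, and finally prove the three results.

## Random Search

Fix $L,\alpha>0$ and $0<R\le\sqrt k$. The radius $\sqrt k$ is the one in the proof of Lemma 2 of Qian and Yu (2016). Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**DEFINITION 1 (Admissible Functions)**
*A function $f:\mathbb R^D\to\mathbb R$ is admissible if there are a $k$-dimensional subspace $\mathcal V$ and a global maximizer $x^*\in\mathcal V\cap\mathcal X$ with $\|x^*\|\le R$ such that, for all $x$,*
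$$f(x)=f(P_{\mathcal V}x),\qquad f(x^*)-f(x)\le L\|x-x^*\|^\alpha.$$
*A randomized method has accuracy $\varepsilon\in(0,1)$ if, on every admissible $f$, it achieves $r_n\le L(\varepsilon R)^\alpha$ with probability at least $1/2$.*

Let the rows of $U$ be an orthonormal basis of $\mathcal V$, and put $y=Ux^*/R$, so that $\|y\|\le1$. The query $Rx$ achieves the required regret whenever $\|Ux-y\|\le\varepsilon$.

All our lower bounds use the functions
$$f(x)=L\big(\rho^\alpha-\|P_{\mathcal V}(x-x^*)\|^\alpha\big)_+,\qquad \rho>\varepsilon R.\tag{1}$$
They satisfy the smoothness condition at every maximizer, as Qian and Yu assume. Call the run of a method on $f\equiv0$ its *null run*. If no point of the null run lies where (1) is positive, then the method makes the same queries on (1), and it fails.

**LEMMA 1**
*(a) If $D\ge k^2$, accuracy $\varepsilon$ requires $n\ge\varepsilon^{-k}/2$, even when $\mathcal V$ is known.*

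*(b) If $k\ge2$, then $O(\sqrt k\,\varepsilon^{-k})$ independent isotropic Gaussian queries of a suitable variance give accuracy $\varepsilon$.*

*Proof.* (a) Let $\mathcal V$ be spanned by the indicators of $k$ disjoint blocks of $k$ coordinates. Its ball of radius $R$ lies in $\mathcal X$. Draw $x^*$ uniformly from that ball. Each point of the null run meets the peak with probability at most $(\rho/R)^k$. Let $\rho\downarrow\varepsilon R$.

(b) Put $a=\sqrt{1-\varepsilon^2(1-1/k)}$. Draw $x\sim\mathcal N(0,a^2I/k)$ and let $w=Ux$. By Anderson's inequality it suffices to consider $\|y\|=1$. The cosine of the angle between $w$ and $y$ is at least $a$ with probability at least
$$c(1-a^2)^{(k-1)/2}/\sqrt k\ge c'\varepsilon^{k-1}/\sqrt k.$$
Independently, $|\|w\|-a|\le\varepsilon/\sqrt k$ with probability at least $c\varepsilon$. When both events occur, $\|w-y\|^2\le(\|w\|-a)^2+1-a^2\le\varepsilon^2$. ■

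Thus ignorance of $\mathcal V$ costs a factor $O(\sqrt k)$ at most. Any larger loss is caused by the embedding.

## Embedding Methods

**DEFINITION 2 (Embedding Complexity)**
*A $(d,M)$-method is a randomized adaptive method whose queries, in each run, lie in a union of $M$ linear subspaces of dimension $d$. Let $N(k,d,M,\varepsilon)$ be the least $n$ such that, for every $D\ge d$, some $(d,M)$-method has accuracy $\varepsilon$ with $n$ evaluations.*

We assume $d\ge k$ throughout. Affine embeddings are covered by increasing $d$ by one. Permitting queries outside $\mathcal X$ only strengthens the lower bounds. We return to the box after Corollary 1.

Put $\varepsilon_+=(1+1/k)\varepsilon$, and let $G$ be a standard Gaussian $k\times D$ matrix. We say that $x$ *hits* if $\|Gx-e_1\|\le\varepsilon_+$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so for fixed $x\ne0$,
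$$\Pr(x\text{ hits})\le\Big(\frac{\sqrt e\,\varepsilon_+}{\sqrt k\,\|x\|}\Big)^k.\tag{2}$$

**LEMMA 2**
*Let $D\ge Ck^3$ and $\tau=1/(5k)$. Take any method of accuracy $\varepsilon$, with randomness independent of $G$. Divide the points of its null run by $(1-\tau)R\sqrt D$. With probability at least $0.45$, one of the resulting points hits.*

*Proof.* Let $\mathcal V$ be the row space of $G$, and set $x^*=(1-\tau)R\sqrt D\,G^\dagger e_1$, where $\dagger$ denotes the pseudoinverse.

The singular values of $G$ lie within $\sqrt k+a$ of $\sqrt D$, except with probability $2e^{-a^2/2}$ (Davidson and Szarek 2001). The direction of $x^*$ is uniform on the sphere, so its coordinates are at most $1/\sqrt k$ in absolute value, except with probability $2De^{-D/(2k)}$. Hence, with probability at least $0.9$, the singular values lie in $(1\pm\tau)\sqrt D$, $\|x^*\|\le R$, and $x^*\in\mathcal X$.

On this event, use (1) with $\rho=(1+\tau)\varepsilon R$. With conditional probability at least $1/2$, some point $x$ of the null run has $\|P_{\mathcal V}(x-x^*)\|<\rho$. Its rescaling hits because $(1+\tau)^2/(1-\tau)\le1+1/k$. ■

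Restricted to a fixed $d$-dimensional subspace, $G$ becomes a standard Gaussian $k\times d$ matrix $B$. In the upper bounds, $B=UA$ has the same law when $A$ is standard Gaussian. For a unit vector $y$, $t\ge0$ and $\theta\in(0,1)$, define
$$S_t=(I+tBB^\top)^{-1},\qquad \Delta_t=-\tfrac12\ln\det S_t,\qquad Q_t=y^\top S_ty,$$
$$p_\theta=\Pr_{z\sim\mathcal N(0,I_d)}\big(\langle Bz,y\rangle^2\ge(1-\theta)\|Bz\|^2\big).$$
Thus $p_\theta$ is the fraction of lines in the embedding whose images pass within $\sqrt\theta$ of $y$. Almost surely $B$ has rank $k$, and then $Q_t$ decreases strictly from $1$ to $0$. We will use
$$-t\,Q_t'=y^\top(S_t-S_t^2)y.\tag{3}$$

**LEMMA 3**
*If $Q_t>\theta$, then $p_\theta\le e^{-\Delta_t}/\sqrt{Q_t-\theta}$. If $Q_t\le\theta$, then $p_\theta\ge c\,e^{-\Delta_t}/\sqrt k$.*

*Proof.* Let $H=B^\top(I-yy^\top/(1-\theta))B$, so that $p_\theta=\Pr(z^\top Hz\le0)$. This matrix has one negative eigenvalue, $-1/t_*$, and $k-1$ positive eigenvalues, $a_i/t_*$. The matrix determinant lemma gives
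$$\det(I+tH)=\Big(1-\frac t{t_*}\Big)\prod_i\Big(1+\frac{ta_i}{t_*}\Big)=e^{2\Delta_t}\frac{Q_t-\theta}{1-\theta}.\tag{4}$$
In particular, $Q_{t_*}=\theta$. If $t<t_*$, then $p_\theta\le\mathbb E e^{-tz^\top Hz/2}=\det(I+tH)^{-1/2}$. This proves the first claim.

For the second claim, write $p_\theta=\Pr(g_0^2\ge\sum_i a_ig_i^2)$ with independent standard normals. Use $\Pr(g_0^2\ge w)\ge ce^{-w/2}/\sqrt{1+w}$, absorb the exponential into the Gaussian density, and apply Jensen's inequality. This gives
$$p_\theta\ge c\prod_i(1+a_i)^{-1/2}\Big(1+\sum_i\frac{a_i}{1+a_i}\Big)^{-1/2}\ge\frac c{\sqrt k}\prod_i(1+a_i)^{-1/2}.$$
Differentiating (4) at $t_*$ and using (3),
$$\prod_i(1+a_i)=e^{2\Delta_{t_*}}\frac{y^\top(S_{t_*}-S_{t_*}^2)y}{1-\theta}\le e^{2\Delta_{t_*}}.$$
Finally, $Q_t\le\theta$ implies $t\ge t_*$, and hence $\Delta_t\ge\Delta_{t_*}$. ■

To estimate $\Delta_t$, let $u=u(t)\in[0,k)$ be the solution of $u=t(k-u)(d-u)$, and define
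$$\Psi(v)=\frac d2\ln\frac d{d-v}-\frac v2,\qquad F(t)=\frac k2\ln\frac k{k-u(t)}+\Psi(u(t)).$$
Differentiation gives $\Psi'(v)=v/(2(d-v))$ and $2tF'(t)=u(t)$. Write $\bar\Delta_t=\Delta_t-F(t)$ and
$$W_t=k-\operatorname{tr}S_t=t\operatorname{tr}(B^\top S_tB)=2t\Delta_t'.$$

**LEMMA 4**
*For every $t\ge0$,*
$$\mathbb E\operatorname{tr}(B^\top S_tB)=\mathbb E\big[(k-W_t)(d-W_t)-\operatorname{tr}(S_t-S_t^2)\big].\tag{5}$$
*If $t\le b/d$, then $\mathbb E|W_t-u(t)|$, $|\mathbb E\bar\Delta_t|$, and the Lipschitz constant of $B\mapsto\Delta_t$ in Frobenius norm are bounded by a constant depending only on $b$.*

*Proof.* By Gaussian integration by parts, the left side of (5) is the expectation of
$$\sum_{i,j}\frac{\partial(S_tB)_{ij}}{\partial B_{ij}}=d\operatorname{tr}S_t-t\operatorname{tr}S_t\operatorname{tr}(B^\top S_tB)-t\operatorname{tr}(B^\top S_t^2B).$$
This is (5).

Both $W_t$ and $\Delta_t$ are sums of $\sqrt t$-Lipschitz functions of the $k$ singular values. They are therefore $\sqrt{kt}$-Lipschitz in $B$, and the Gaussian Poincaré inequality gives $\operatorname{Var}W_t\le kt\le b$.

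Let $w=\mathbb EW_t$. Multiplying (5) by $t$ gives
$$|w-t(k-w)(d-w)|\le t(kt+k)\le(b+1)kt.$$
On $[0,k]$, the function $w\mapsto w-t(k-w)(d-w)$ has derivative at least one and vanishes at $u(t)$. Hence $|\mathbb EW_t-u(t)|\le(b+1)kt$. Dividing by $2t$ and integrating bounds $\mathbb E\bar\Delta_t$. ■

## Theoretical Study

### The Order of the Simple Regret

**THEOREM 1**
*Let $1\le k\le d$, $M\ge1$, $0<\varepsilon\le1/4$, and $q=\min\{d,\ d-k+1+k\varepsilon^2+\ln M\}$. Then*
$$\Big(\frac c\varepsilon\sqrt{\frac dq}\Big)^k\le N(k,d,M,\varepsilon)\le\Big(\frac C\varepsilon\sqrt{\frac dq}\Big)^k.$$
*The lower bound holds in every dimension $D\ge\max\{d,Ck^3\}$.*

*Proof.* **Lower bound.** Let $C_0$ be a large constant. By Lemma 1(a), we may assume $q\le d/(4C_0)$. Then $d\le2k$, and $j=\lceil C_0q\rceil$ satisfies $d-k+1\le j\le d/2$.

Condition on the null run, and consider one of its subspaces. Let $b$ be the first row of the corresponding matrix $B$. Let $B_2$ consist of the next $d-j$ rows, and let $\Pi$ be the projection onto $\ker B_2$. If the point with coordinates $z$ hits, then $\langle b,z\rangle\ge1/2$ and $\|B_2z\|\le2\varepsilon$. Since $z=\Pi z+B_2^\dagger B_2z$,
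$$\tfrac12\le\|\Pi b\|\,\|z\|+2\varepsilon\|(B_2^\dagger)^\top b\|.\tag{6}$$

We have $\|\Pi b\|^2\sim\chi_j^2$. Also, $\|(B_2^\dagger)^\top b\|^2=g^\top(B_2B_2^\top)^{-1}g$ for a standard Gaussian $g$ independent of $B_2$, so this quantity has the law $\chi^2_{d-j}/\chi^2_{j+1}$. Except with probability $3e^{-cj}\le1/(10M)$, the two quantities are at most $4j$ and $16d/j$, respectively.

In that case the last term of (6) is at most $8\sqrt{2/C_0}\le1/4$. Every hitting point then has $\|z\|\ge1/(8\sqrt j)$. A union bound, Lemma 2 and (2) give
$$0.45\le0.1+n\big(C\varepsilon\sqrt{j/k}\big)^k.$$

**Upper bound.** Replacing $M$ by $\min\{M,\lceil e^k\rceil\}$ leaves $q$ unchanged. Draw $M$ standard Gaussian embeddings, and let $\|y\|\le1$ be the target. We claim that, with probability at least $0.9$, one embedding contains a point $z_0$ with
$$\|Bz_0-y\|\le\varepsilon/2,\qquad \|z_0\|^2\le C/q.\tag{7}$$

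Put $m=d-k+1$. If $k\varepsilon^2\le80(m+\ln M)$, take $z_0=B^\dagger y$. Its squared norm has the law $\|y\|^2/\chi_m^2$. The largest of $M$ independent $\chi_m^2$ variables is at least $c(m+\ln M)$ with probability at least $0.9$, which gives (7).

Otherwise, $k\varepsilon^2\ge80$ and $q\le2k\varepsilon^2$. Let $\nu=\mathbb E\operatorname{tr}S_t$. Identity (5) implies $k\ge t(\nu^2-\nu)$, so $\nu\le1+\sqrt{k/t}$. With $t=80^2/(k\varepsilon^4)$,
$$\mathbb E\min_z\Big(\|Bz-y\|^2+\frac{\|z\|^2}t\Big)=\mathbb E\,y^\top S_ty\le\frac1k+\frac1{\sqrt{kt}}\le\frac{\varepsilon^2}{40}.$$
Markov's inequality gives (7) again.

With probability at least $0.99$, all embeddings have $\|B\|\le C\sqrt d$. In each, query $RAz$ for independent $z\sim\mathcal N(0,I_d/(qk))$. Translating a symmetric set by $z_0$ multiplies its probability under this law by at least $e^{-qk\|z_0\|^2/2}$. Thus, in an embedding satisfying (7), each query succeeds with probability at least
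$$e^{-Ck}\Pr\big(\chi_k\le c\varepsilon\sqrt{qk/d}\big)\ge\big(c'\varepsilon\sqrt{q/d}\big)^k.$$
In each embedding, take three times the reciprocal of this bound as the number of queries. The factor $M$ is absorbed into $C^k$. ■

In particular, for $d=k$, $M=1$ and $n\ge C^k$, the best regret guarantee is
$$LR^\alpha\,\Theta\Big(\min\big\{n^{-1/(2k)},\ \sqrt k\,n^{-1/k}\big\}\Big)^\alpha.$$
Up to budgets of about $k^k$, the regret exponent is half that of random search. Beyond them, a factor of order $k^{\alpha/2}$ remains.

### The Exact Exponent

In this subsection $\varepsilon\in(0,1)$ is fixed, constants may depend on it, and $k\ge k_0(\varepsilon)$. Put $h=k(1-\varepsilon^2)$, so that $d-h\ge\varepsilon^2d$. For $0\le v\le h$, define
$$s_v=\frac v{(k-v)(d-v)},\qquad t_v=\frac h{(k-h)(d-v)},$$
$$J(v)=k\ln\frac1\varepsilon+\Psi(v)-F(t_v).$$
We have $u(s_v)=v$ and $s_v\le t_v\le t_h=s_h\le\varepsilon^{-4}/d$, so Lemma 4 applies at all these parameters. As we will see, about $e^{J(v)}$ restarts reduce the loss against random search to $e^{\Psi(v)}$.

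**LEMMA 5**
*$J(h)=0$, and for $0\le v\le h$,*
$$\frac{h-v}{2(d+k)}\le-J'(v)\le\frac{h-v}{2(d-h)}.$$

*Proof.* The first claim follows from $u(t_h)=h$. Let $u=u(t_v)\in[v,h]$. Then $-J'(v)=(u-v)/(2(d-v))$. The equation defining $u$ rearranges to
$$h-u=(u-v)\frac{h(k-u)}{k(d-v)}\le(u-v)\frac kd.$$
Hence $(h-v)/(1+k/d)\le u-v\le h-v$, which gives both bounds. ■

The next lemma measures how often an embedding is unusually favorable. By rotation invariance, we may take $y$ uniform on the sphere and independent of $B$.

**LEMMA 6**
*Let $0\le v\le h$, $s=s_v$ and $t=t_v$.*

*(a) $\Pr(Q_t\le\varepsilon^2+4/k\mid B)\le C\exp(-J(v)+\bar\Delta_t-\bar\Delta_s)$.*

*(b) With probability at least $0.9\exp\big(-J(v)-C_1(1+(h-v)/\sqrt d)\big)$,*
$$p_{\varepsilon^2-1/k}\ge c\,k^{-1/2}\exp\big(-F(t)-Ck/\sqrt d\big).\tag{8}$$
*If $v=h$, then (8) holds with probability at least $0.9$.*

*Proof.* Define a second law $\widetilde\Pr$ by keeping the law of $B$ and taking $y$ to be the direction of $\Gamma^{1/2}g$. Here $g$ is an independent standard Gaussian vector and $\Gamma=S_sS_t^{-1}\succeq I$. In polar coordinates, the density of $y$ relative to the uniform law is
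$$\Lambda=(\det\Gamma)^{-1/2}(y^\top\Gamma^{-1}y)^{-k/2}.$$
Now $\Gamma^{-1}=(s/t)I+(1-s/t)S_t$, and $s/t+(1-s/t)\varepsilon^2=\varepsilon^2k/(k-v)$. Substitution gives
$$\Lambda=e^{J(v)+\bar\Delta_s-\bar\Delta_t}\Big(1+\frac{h-v}{k\varepsilon^2(1-\varepsilon^2)}(Q_t-\varepsilon^2)\Big)^{-k/2}.\tag{9}$$
Since $\mathbb E[\Lambda\mid B]=1$, Markov's inequality proves (a).

Under the second law,
$$Q_t-\varepsilon^2=\frac{g^\top Kg}{g^\top\Gamma g},\qquad K=(1-\varepsilon^2)S_s\Big(I-\frac{BB^\top}{d-v}\Big).$$
We bound the numerator in three steps. First,
$$\mathbb E\|K\|_F^2\le\frac{k(k+1)d+kv^2}{(d-v)^2}\le\frac{Ck^2}d.$$
Second, Lemma 4 gives
$$|\mathbb E\operatorname{tr}K|=\frac{1-\varepsilon^2}{d-v}\Big|\mathbb E\big[(k-W_s)(W_s-v)+\operatorname{tr}(S_s-S_s^2)\big]\Big|\le\frac{Ck}d.$$
Third, $\operatorname{tr}K=\operatorname{tr}\phi(BB^\top)$ for a function $\phi$ with $|\phi'|\le s+1/(d-v)\le C/d$. The Poincaré inequality gives $\operatorname{Var}\operatorname{tr}K\le C\,\mathbb E\|B\|_F^2/d^2\le Ck/d$.

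Together these bounds yield $\mathbb E|g^\top Kg|\le Ck/\sqrt d$. Moreover, $g^\top\Gamma g\ge\|g\|^2$. For a large constant $C_2$, the event
$$\mathcal G=\big\{|Q_t-\varepsilon^2|\le C_2/\sqrt d,\ \ |\bar\Delta_s|\le C_2,\ \ |\bar\Delta_t|\le C_2,\ \ \|B\|\le3\sqrt d\big\}$$
therefore has $\widetilde\Pr(\mathcal G)\ge0.9$. On $\mathcal G$, formula (9) gives $\ln\Lambda\le J(v)+C_1(1+(h-v)/\sqrt d)$. If $v=h$, then $\Lambda=1$. Hence $\Pr(\mathcal G)=\widetilde{\mathbb E}[\Lambda^{-1};\mathcal G]$ is as large as (b) requires.

It remains to prove (8) on $\mathcal G$. For $r\in[t,2t]$ we have $S_r\succeq cI$ and $1-Q_r\ge c$. By (3), $-rQ_r'\ge c^2$. Consequently $Q_{t'}\le\varepsilon^2-1/k$ at
$$t'=t\exp\big(C(d^{-1/2}+k^{-1})\big)\le2t.$$
Since $\Delta_{t'}\le\Delta_t+(k/2)\ln(t'/t)$, Lemma 3 gives (8). ■

**THEOREM 2**
*Fix $\varepsilon\in(0,1)$. Let $k_0(\varepsilon)\le k\le d$ and $M\ge1$. Let $v_M$ be the least $v\in[0,h]$ with $J(v)\le\ln M$. Then*
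$$\ln N(k,d,M,\varepsilon)=k\ln\frac1\varepsilon+\Psi(v_M)+O_\varepsilon\Big(\frac k{\sqrt d}+\ln k\Big).$$
*The lower bound holds in every dimension $D\ge\max\{d,Ck^3\}$. The upper bound is attained by a nonadaptive method with Gaussian embeddings.*

*Proof.* On $[0,h]$ we have $0\le\Psi'\le Ck/d$. Changing $v$ by $O(\sqrt d)$ therefore changes $\Psi(v)$ by $O(k/\sqrt d)$.

**Lower bound.** Put $w_0=v_M-C_3\sqrt d$ for a large constant $C_3$. If $w_0\le0$, then $\Psi(v_M)=O(1)$ and Lemma 1(a) suffices. Otherwise $J(v_M)=\ln M$, and Lemma 5 gives $J(w_0)\ge\ln M+C_3^2/8$.

Choose a grid $w_0<w_1<\dots<w_m=h$ with steps at most one and $m\le k$. Write $T_i=t_{w_i}$ and $\theta=\varepsilon^2+4/k$, so that $\theta\ge\varepsilon_+^2+1/k$. Since $2tF'(t)\le k$, we have $F(T_{i+1})-F(T_i)\le C$.

By Lemma 4 and Gaussian concentration, a signed sum of at most three of the variables $\bar\Delta$ has a bounded exponential moment. Lemma 6(a) therefore gives
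$$\Pr(Q_{T_0}\le\theta)\le Ce^{-J(w_0)}\le\frac1{10M}.\tag{10}$$
On the event $Q_{T_i}>\theta$, Lemma 3 gives $p_{\varepsilon_+^2}\le\sqrt k\,e^{-\Delta_{T_i}}$. Applying Lemma 6(a) at $w_{i+1}$,
$$\mathbb E\big[p_{\varepsilon_+^2};\ Q_{T_i}>\theta\ge Q_{T_{i+1}}\big]\le C\sqrt k\,e^{-F(T_i)-J(w_{i+1})}\le C'\sqrt k\,\varepsilon^ke^{-\Psi(w_0)}.$$
The event $Q_{T_m}>\theta$ contributes no more, because $F(T_m)=k\ln(1/\varepsilon)+\Psi(h)$. Summing,
$$\mathbb E\big[p_{\varepsilon_+^2};\ Q_{T_0}>\theta\big]\le Ck^{3/2}\varepsilon^ke^{-\Psi(w_0)}.\tag{11}$$

Now condition on the null run and take $y=e_1$. By (10), all $M$ subspaces have $Q_{T_0}>\theta$, except with probability $0.1$. If a query with coordinates $z$ hits, then the line through $Bz$ passes within $\varepsilon_+$ of $y$. Right rotations of $B$ preserve both its law and $Q_{T_0}$. Thus (11) bounds the probability that a given query hits while its subspace has $Q_{T_0}>\theta$. Lemma 2 gives
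$$0.45\le0.1+nCk^{3/2}\varepsilon^ke^{-\Psi(w_0)}.$$

**Upper bound.** Put $v=\min\{h,\ v_M+C_4\sqrt d\}$. If $v=h$, use $M'=1$ embedding. Otherwise use
$$M'=\big\lceil3\exp\big(J(v)+C_1(1+(h-v)/\sqrt d)\big)\big\rceil$$
independent Gaussian embeddings. In the latter case, Lemma 5 gives
$$\ln M-J(v)\ge\frac{C_4(h-v)}{4\sqrt d}+\frac{C_4^2}8,$$
so $M'\le M$ for large $C_4$.

Query the origin, which handles the target $y=0$. For $y\ne0$, Lemma 6(b) shows that, with probability at least $0.9$, some embedding satisfies (8) for the direction of $y$. Let $p_0$ be the right side of (8). Draw $\lceil3/p_0\rceil$ uniform unit vectors $z$ in each embedding. With probability at least $0.85$, one of the lines $\mathbb R Bz$ has squared distance at most $\varepsilon^2-1/k$ from $y$. The number of lines is at most
$$\exp\big(J(v)+F(t_v)+O(k/\sqrt d+\ln k)\big)=\varepsilon^{-k}\exp\big(\Psi(v_M)+O(k/\sqrt d+\ln k)\big).$$

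This number is at most $e^{Ck}$, and each $\|Bz\|$ has the law $\chi_k$. A union bound shows that, with probability at least $0.99$, all these norms lie in $[c_5\sqrt k,\ C_5\sqrt k]$ for suitable constants.

On each line, query $R\lambda Az$, where $\lambda$ runs through a grid of mesh at most $1/(C_5k)$ on the interval $|\lambda|\le1/(c_5\sqrt k)$. This takes $O(\sqrt k)$ evaluations per line. By Pythagoras' theorem, discretization adds at most $1/k$ to the squared distance. The method succeeds with probability at least $0.8$. ■

**COROLLARY 1**
*Fix $\varepsilon\in(0,1)$ and let $k\to\infty$.*

*(a) If $d=k$ and $\ln M=o(k)$, then $N=\varepsilon^{-2k}\exp\big(-k(1-\varepsilon^2)/2+o(k)\big)$.*

*(b) For all $d\ge k$ and $M\ge1$,*
$$\ln N=k\ln\frac1\varepsilon+\Big(\frac{k(1-\varepsilon^2)}{2\sqrt d}-\sqrt{\ln M}\Big)_+^2+O_\varepsilon\Big(\frac{k^3}{d^2}+\frac k{\sqrt d}+\ln k\Big).$$

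*(c) If $M=k^{O(1)}$, then $N\le k^{O(1)}\varepsilon^{-k}$ if and only if $d=\Omega(k^2/\ln k)$.*

*Proof.* Integrating the bounds of Lemma 5 gives
$$\min\{h,\ 2\sqrt{(d-h)\ln M}\}\le h-v_M\le\min\{h,\ 2\sqrt{(d+k)\ln M}\}.$$
Also $v^2/(4d)\le\Psi(v)\le v^2/(4(d-h))$ on $[0,h]$. These bounds prove (b). They also give
$$\Psi(v_M)=\Psi(h)-O\big(k\sqrt{\ln M/d}\big),\qquad \Psi(h)=\Theta(k^2/d),$$
which proves (c). For (a), note that $\Psi(h)=k\ln(1/\varepsilon)-h/2$ when $d=k$. ■

### The Box Constraint and Clipping

In the method of Theorem 2, every coordinate of every query is a centered Gaussian variable of variance $O_\varepsilon(R^2/k)$. If $R^2\le c_\varepsilon k/(k+\ln D)$, a union bound puts all queries inside $\mathcal X$ with probability at least $0.9$. The upper bound then holds for the box-constrained problem. The methods of Lemma 1 and Theorem 1 are also nonadaptive with queries proportional to $R$, so they too stay in the box with high probability for small $R$.

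A *clipped Gaussian method* draws $M$ matrices $A_j\in\mathbb R^{D\times d}$ with i.i.d. centered Gaussian entries of any positive variance. It then queries points $P_{\mathcal X}(A_jz)$, choosing $j$ and $z$ by any adaptive rule. This includes RESOO with any search domain.

A query that is actually clipped has norm at least one. By (2), its rescaling hits with probability at most $(C\varepsilon R\sqrt{D/k})^k$, which tends to zero with $R$. Hence, for each fixed $D\ge\max\{d,Ck^3\}$, the lower bounds of Theorems 1 and 2 also hold for these methods when $R$ is sufficiently small. The next theorem applies at every radius $R\le\sqrt k$.

**THEOREM 3**
*There are absolute constants $c,C>0$ such that the following holds. Let $d\ge k$, $\varepsilon\le1/4$, $D\ge C(k^3+d+\ln M)$ and $d\ln(10M)\le ck^2$. Every clipped Gaussian method of accuracy $\varepsilon$ needs*
$$n\ge c\,k^{-1/2}\varepsilon^{-k}\exp(ck^2/d).$$

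*Proof.* We first show that a clipped point keeps half of its squared norm in the embedding. Let $w\ne0$ and $x=P_{\mathcal X}(w)$. Since $\|x\|_1/\sqrt D\le\|x\|\le\sqrt D$,
$$\frac{\langle x,w\rangle}{\|x\|}=\|x\|+\frac{\sum_i(|w_i|-1)_+}{\|x\|}\ge\frac{\|w\|_1}{\sqrt D}.\tag{12}$$
Normalize $A$ to have standard entries. By symmetrization and contraction,
$$\mathbb E\sup_{\|z\|=1}\big|\|Az\|_1/D-\sqrt{2/\pi}\big|\le4\sqrt{d/D}.$$
The supremum is $D^{-1/2}$-Lipschitz in $A$. Gaussian concentration and the singular value bound used in Lemma 2 show that, with probability at least $0.95$,
$$\|A_jz\|_1\ge\sqrt{D/2}\,\|A_jz\|\quad\text{for all }j\text{ and }z.$$
Here we used $2/\pi>1/2$. By (12), every query $x$ made through an embedding with range $E$ then satisfies $\|P_Ex\|^2\ge\|x\|^2/2$.

Condition on such matrices and on the null run. Let $g$ be the first row of $G$, and put $Z=\|P_Eg\|^2\sim\chi_d^2$. For small $c$, the hypotheses imply $k\ge2$ and
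$$\Pr(Z>d+k/24)\le e^{-k^2/(4608d)}\le\frac1{10M}.$$
For a rescaled query $x\neq0$ and $0<\lambda\le1$, exponential tilting gives
$$\Pr(x\text{ hits},\ Z\le d+k/24)\le e^{\lambda(d+k/24)/2}(1+\lambda)^{-d/2}\,{\Pr}'(x\text{ hits}).\tag{13}$$
Under $\Pr'$, the row $g$ has covariance $(I+\lambda P_E)^{-1}$. The coordinates of $Gx/\|x\|$ remain independent. The first has variance $\sigma^2\le1-\lambda/4$, and the others have variance one.

A hit requires the line through $Gx$ to pass within $\varepsilon_+\le1/2$ of $e_1$. By the Gaussian tail bound and the weighted arithmetic–geometric mean inequality, this has probability at most
$$\Big(1+\frac{1-\varepsilon_+^2}{\sigma^2\varepsilon_+^2}\Big)^{-(k-1)/2}\le\varepsilon_+^{k-1}\sigma^{(1-\varepsilon_+^2)(k-1)}\le e\,\varepsilon^{k-1}e^{-k\lambda/24}.$$
A hit also requires $|\|Gx\|-1|\le\varepsilon_+$. Given the direction of $Gx$, its length is a constant times a $\chi_k$ variable. The density of $\ln\chi_k$ is $O(\sqrt k)$, so this second requirement has conditional probability at most $C\sqrt k\,\varepsilon$.

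Thus (13) is at most $C\sqrt k\,\varepsilon^k\exp(-k\lambda/48+d\lambda^2/4)$. Take $\lambda=k/(24d)$. Lemma 2 now gives
$$0.45\le0.05+0.1+nC\sqrt k\,\varepsilon^ke^{-k^2/(2304d)},$$
which proves the theorem. ■

## Conclusion

This paper determined the worst-case query exponent of optimization within linear embeddings, jointly in the embedding dimension and the number of restarts. Without constraints, dimension $k$ suffices for an embedding to contain a maximizer. With polynomially many restarts and fixed accuracy, dimension of order $k^2/\ln k$ is necessary and sufficient to find an approximate maximizer within a polynomial factor of the cost of random search. No inner optimizer avoids this loss, and clipping a Gaussian embedding does not remove it.

These are worst-case statements about budgets exponential in $k$. They do not contradict the experiments of Qian and Yu, where the objective gives informative values far from its maximizers. For clipped embeddings at large $R$ we proved only a lower bound, and the exact exponent there remains open.
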